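# Exceptions rarer than the noise: a sharp threshold for metalearning over contextual bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** An individual who learns categories may follow a simple rule or memorize each item. Aubert et al. (2025) model such strategies by partition-based Gradient Bandits, and the choice between them by Exp4. We ask whether the resulting metalearner learns the task when memorization, which succeeds on its own, is one of its strategies. With two categories and exact feedback, it does. When the feedback is wrong with probability $\delta$, there is a sharp threshold. A rule whose proportion of exceptions exceeds $\delta$ is abandoned, and the regret over $n$ trials is $O(\sqrt n\log n)$. With many items, a rule whose proportion of exceptions is below $\delta$ is kept until the end, and the regret is linear. No family of strategies pushes the asymptotic error rate above $\delta$. For general rewards, the threshold is given by an explicit index that compares the rule with random guessing in harmonic mean.

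## 1 INTRODUCTION

### 1.1 Rules and Exceptions

Many categories are described by a rule with a few exceptions. The rule is acquired quickly but keeps producing mistakes. Learning by heart is slow but eventually exact. What happens to an individual who runs both strategies and relies increasingly on the one that performs better?

### 1.2 Bandits with Expert Advice as Models of Metalearning

Aubert et al. (2025) represent a strategy by a partition of the items, with one `Gradient Bandit` per cell. The finest partition, `OnePerItem`, is learning by heart. In their Appendix C, they propose `Exp4` with such strategies as experts, to describe a learner who starts with a rule and moves on to a model with exceptions. They study how an observer can select the set of experts from the first $O(\sqrt n)$ trials. We study whether the transition takes place at all.

The regret bound of `Exp4` does not settle this. It compares the learner with `OnePerItem` as trained on the learner's own choices, and these choices can teach it the mistakes of the rule.

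### 1.3 Contributions

- In Section 3, we prove a guarantee that holds whatever the other experts are. In a categorization task, the asymptotic error rate is at most the noise level $\delta$.
- In Section 4.1, we show that with two actions, the sign of an index $\Gamma$ determines which rules can prevent learning. The failure result holds for any number of actions.
- In Section 4.2, we show that the failure occurs with only two partition-based experts, both learned from scratch and equally weighted at the start. The bound $\delta$ is therefore optimal.
- Section 5 applies the results to the nine-object task of Aubert et al. (2025).

All proofs are in Appendix A.

### 1.4 Related Work

A master algorithm is known to be able to starve a base learner of feedback. Agarwal et al. (2017) describe this effect and prove a linear lower bound using purpose-built base algorithms. Singla et al. (2017) obtain one with adversarial losses and experts that receive feedback only when selected. Positive results rely on importance-weighted feedback, together with forced exploration (Maillard and Munos, 2011) or a different master (Agarwal et al., 2017). Here the task is i.i.d., the algorithms are standard, and every expert sees every trial. We locate the boundary between success and failure, which to our knowledge has not been done for this model.

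`Gradient Bandit` run alone is analyzed by Mei et al. (2023), Baudry et al. (2025) and Lattimore (2026). We borrow from this literature the idea of reading cumulative regret from the growth of the logits.

Off-policy, the same update imitates rewarded actions, a view that goes back to Dayan and Hinton (1997). Arnal et al. (2025) find its limit under a fixed behavior policy. Wang et al. (2026) prove that the expected update converges to the optimal action when the behavior policy is a stale copy of the learner. We show that learning can fail when the behavior policy is an adaptive mixture containing the learner.

In cognition, persistent simple rules have been studied as learning traps (Rich and Gureckis, 2018). Like the tolerance principle of Yang (2016), our threshold counts distinct exceptions, but its form and origin are different.

## 2 FRAMEWORK AND NOTATIONS

### 2.1 Notations

There are $K$ actions and a set $\mathcal X$ of $M$ items. Trials are numbered $t=0,\dots,n-1$, and $h=n^{-1/2}$. The pairs $(X_t,g_t)\in\mathcal X\times[0,1]^K$ are i.i.d., with
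$$\mu_x=\mathbb P(X_t=x)>0,\qquad r_x(a)=\mathbb E[g_t(a)\mid X_t=x].$$

A *policy* is a family $p=(p_x)_{x\in\mathcal X}$ of distributions on $[K]$. Its value is $V(p)=\sum_x\mu_x\langle p_x,r_x\rangle$, and $V^\star=\max_pV(p)$. A *rule* is a deterministic policy $\sigma:\mathcal X\to[K]$.

At trial $t$, the learner has a policy $\pi_t$ determined by the earlier trials. It draws $A_t\sim\pi_{X_t,t}$ and receives $g_t(A_t)$. Its regret is $R_n=\sum_{t<n}(V^\star-V(\pi_t))$. Limits are taken as $n\to\infty$, with the task and all parameters fixed.

### 2.2 The Metalearner

A *partition-based expert* keeps a vector $H_{B,t}\in\mathbb R^K$ for each cell $B$ of a partition of $\mathcal X$, starting from $0$. On $B$ it advises $p_{B,t}=\operatorname{softmax}(H_{B,t})$. Its update, with parameter $\theta_B>0$, is
$$H_{B,t+1}(a)=H_{B,t}(a)+h\theta_B\mathbf 1_{X_t\in B}\,g_t(A_t)\big(\mathbf 1_{A_t=a}-p_{B,t}(a)\big).\tag{1}$$

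The metalearner has experts $j=0,\dots,J$, whose advice $\xi_{j,t}$ is a policy determined by the earlier trials. Given $\theta>0$ and a positive prior $q_0$, it plays $\pi_t=\sum_jq_t(j)\xi_{j,t}$ and sets
$$q_{t+1}(j)\propto q_t(j)e^{-h\theta\hat y_{j,t}},\qquad \hat y_{j,t}=\frac{\xi_{j,X_t,t}(A_t)}{\pi_{X_t,t}(A_t)}\big(1-g_t(A_t)\big).\tag{2}$$

Expert $0$ is always `OnePerItem`, with parameters $(\theta_x)$, advice $f_t$ and weight $w_t=q_t(0)$. The other experts are its *companions*.

These are the algorithms and the $n^{-1/2}$ scaling of Aubert et al. (2025), with the usual sign conventions: (1) uses rewards and (2) uses losses. Each expert is updated on the learner's choices, as it is when its likelihood is computed.

We say that the metalearner **learns** if, for some constant $C$, $R_n\le C\sqrt n\log n$ with probability tending to one. It is **captured** by a rule $\sigma$ if, in the same sense,
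$$\sum_{t<n}\sum_x\mu_x\big(1-\pi_{x,t}(\sigma(x))\big)\le C\sqrt n\log n.$$
Capture implies that $R_n/n\to V^\star-V(\sigma)$ in probability.

### 2.3 Noisy Categorization

In our main example, $K=2$, $\mu$ is uniform and $\theta_x=\theta_0$ for all $x$. Each item has a true category, but the label used for feedback is wrong with probability $\delta\in(0,1/2)$. The reward is $1$ if the answer matches this label and $0$ otherwise. The *error rate* $\alpha(p)$ of a policy is the probability that it misses the true category. For a rule, this is its proportion of exceptions.

### 2.4 The Index of a Policy

**Assumption 1.** All mean rewards $r_x(a)$ are positive.

**Assumption 2.** $K=2$, and $\Delta_x=|r_x(1)-r_x(2)|>0$ for all $x$. The optimal rule is denoted $\sigma^\star$.

Let $\bar r_x=K^{-1}\sum_ar_x(a)$ be the reward of random guessing. Under Assumption 1, define
$$\gamma_x(a)=\frac1{\theta_x}\Big(1-\frac{\bar r_x}{r_x(a)}\Big),\qquad \Gamma(p)=\sum_x\sum_ap_x(a)\gamma_x(a).\tag{3}$$
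Thus $\Gamma(\sigma)>0$ if and only if the ratios $r_x(\sigma(x))/\bar r_x$, weighted by $1/\theta_x$, have harmonic mean greater than one. The frequencies $\mu_x$ play no role. In noisy categorization,
$$\Gamma(p)=\frac{M(1-2\delta)}{2\theta_0\,\delta(1-\delta)}\,\big(\delta-\alpha(p)\big).\tag{4}$$

The index has the following informal meaning. If the learner follows $\sigma$, then `OnePerItem` imitates $\sigma$. Its probability of each other action on $x$ decays like $\sqrt n/(K\theta_x\mu_xr_x(\sigma(x))\,t)$. This remaining hesitation costs reward on regular items and earns reward on exceptions. The balance is $V(\sigma)-V(f_t)\approx\Gamma(\sigma)\sqrt n/t$. If it is positive, `Exp4` has no reason to leave $\sigma$.

## 3 A GUARANTEE FOR ARBITRARY COMPANIONS

Let $\bar\pi_n=n^{-1}\sum_{t<n}\mathbb E[\pi_t]$ be the average policy of the learner.

**Theorem 1.** *Under Assumption 2, there is a constant $C$ such that the following holds for all large $n$, whatever the companions advise.*

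1. *If the worse action of every item has mean reward zero, then $\mathbb E[R_n]\le C\sqrt n\log n$.*
2. *Under Assumption 1,*
$$\Gamma(\bar\pi_n)\ge-C\,\frac{\log\log n}{\log n}.$$

*In particular, $\limsup_n\alpha(\bar\pi_n)\le\delta$ in noisy categorization.*

The first statement covers exact feedback. The second leaves room for linear regret, and the next section determines when it can occur.

## 4 LEARNING OR CAPTURE

### 4.1 The Sign of the Index

We say that the companions have *repertoire* $S$, a set of rules, if their advice always lies in the convex hull of $S$. For a partition-based expert, one can take the rules that are constant on its cells.

**Theorem 2.** *Under Assumptions 1 and 2, suppose that the companions have repertoire $S$ and that $\Gamma(\sigma)<0$ for all $\sigma\in S$. Then, for every $\theta>0$ and every prior, the metalearner learns and $w_n\to1$ in probability.*

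This includes `OnePerItem` run alone, for which $S=\varnothing$. The converse holds for any $K$.

**Theorem 3.** *Under Assumption 1, let $\sigma$ be a rule with $\Gamma(\sigma)>0$, and let the only companion advise $\sigma$ at all times. For every $\theta>0$, there is $w^\star>0$, independent of $n$, such that the metalearner is captured by $\sigma$ whenever $w_0\le w^\star$.*

With a uniform prior, the condition on $w_0$ is met by listing the companion a fixed number of times.

For $K=2$ and a repertoire $S$ of suboptimal rules, the two theorems form a dichotomy. If $\max_S\Gamma<0$, no companions with this repertoire can prevent learning. If $\max_S\Gamma>0$, some of them cause linear regret.

Since $\Gamma$ ignores frequencies, a captured learner can be much worse than chance. Take eleven items with equal $\theta_x$ and $\delta=0.1$, and show one of them in 99% of the trials. The rule that is wrong on this item alone has positive index, because $1/11<0.1$. A learner captured by it has an error rate tending to 99%.

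With a single item and $K\ge3$, Theorem 3 applies to every action whose mean reward is above the average of the $K$ means.

### 4.2 Capture by a Rule Learned from Scratch

**Theorem 4.** *Fix $0\le\alpha_0<\delta<1/2$, $\beta\in(0,1]$ and $\theta,\theta_1>0$. There is $\nu^\star>0$, depending only on these numbers, with the following property.*

*Consider noisy categorization with the uniform prior and one partition-based companion, whose cells all have parameter $\theta_1$. Suppose that in each cell the majority category exceeds the minority by at least $\beta M$ items, and that the majority rule $\sigma$ satisfies $\alpha(\sigma)\le\alpha_0$. If $\theta_0/M\le\nu^\star$, then the metalearner is captured by $\sigma$.*

Fix $\theta,\theta_0,\theta_1$ and let the companion be `OneForAll`, the partition with one cell. Let $\alpha\in(0,1/2]$ be the proportion of items in the smaller category.

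- If $\alpha>\delta$, the metalearner learns, by Theorem 2.
- If $\alpha<\delta$ and $M$ is large enough, its error rate tends to $\alpha$, by Theorem 4.

Letting $\alpha$ approach $\delta$ and using Theorem 1, **the supremum of the asymptotic error rate, over noisy categorization tasks and companions, is exactly $\delta$.**

### 4.3 Limitations

The boundary case $\max_S\Gamma=0$ is not treated, and for $K\ge3$ we prove only capture. The constants $w^\star$ and $\nu^\star$ are not optimized. Capture concerns the $n$ trials for which the rates are tuned. Finally, the results are specific to the update (1). A reward baseline or importance weights inside the experts would change the dynamics.

## 5 ILLUSTRATION ON THE 5-4 TASK

Consider the nine objects of Aubert et al. (2025), presented independently and uniformly, with feedback noise $\delta$. The two cells of `ByPattern` split between the categories as $4:1$ and $3:1$. Its best rule therefore has error rate $2/9$.

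**A rule against memorization.** The metalearner over `ByPattern` and `OnePerItem` learns for all $\theta,\theta_0,\theta_1$ when $0<\delta<2/9$. When $\delta>2/9$, it is captured by the pattern rule as soon as $\theta_0$ is small enough.

**A rule against a rule with exceptions.** Replace `OnePerItem` by `ByPatternExc`, which isolates the two exceptions, and give its four cells the same parameter $\theta_0$. Each cell contains a single category, so we may merge it into one item. Then `ByPatternExc` is the `OnePerItem` expert of a task with four items. Every rule of `ByPattern` is wrong on exactly two of them, and has index
$$\frac1{\theta_0}\Big(4-\frac1{\delta(1-\delta)}\Big)<0.$$
By Theorem 2, the transition from `ByPattern` to `ByPatternExc` envisaged by Aubert et al. (2025) takes place for every $\delta\in(0,1/2)$.

Both `OnePerItem` and `ByPatternExc` represent the task exactly. Only the second is guaranteed to displace the rule at every noise level.

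## 6 CONCLUSION

Having a successful strategy does not ensure that a metalearner succeeds, because its strategies train on each other's choices. With two actions, a harmonic-mean index determines which rules can prevent learning. In categorization, these are the rules whose exceptions are rarer than the feedback noise, a prediction that could be tested by varying the reliability of the feedback. A matching learning criterion for three or more actions remains open.

# SUPPLEMENTARY MATERIAL

## A PROOFS

Throughout, $n$ is large and $s_t=1+ht$, so that $h\sum_{t<n}1/s_t\le C\log n$. The positive constants $c,C$ do not depend on $n$ and may change from line to line. We write $u\asymp v$ for $cv\le u\le Cv$, and "w.h.p." for "with probability tending to one".

Let $\mathbb E_t$ be the expectation given the trials before $t$. The *drift* of a process $U$ is $\mathbb E_t[U_{t+1}-U_t]$, and its *mean square step* is $\mathbb E_t[(U_{t+1}-U_t)^2]$. We use two facts, valid uniformly between two stopping times bounded by $n$.

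- **(M1)** If the expected sum of the mean square steps tends to zero, the variation of $U$ is the sum of its drifts plus $o_P(1)$. This is Doob's inequality. It applies in particular to mean square steps of size $O(h^2/s_t)$.
- **(M2)** If the mean square steps are $O(h^2s_t)$, the same holds with error $o_P(1)s_t$. To see this, apply (M1) to the steps divided by $s_t$ and sum by parts.

By (2), $\mathbb E_t[\hat y_{j,t}]=1-V(\xi_{j,t})$. Hence $\lambda_{j,t}=\log(q_t(j)/w_t)$ has
$$\text{drift }\ h\theta\big(V(\xi_{j,t})-V(f_t)\big),\qquad \text{mean square step}\ \le h^2\theta^2\sum_{x,a}\mu_x\frac{(\xi_{j,x,t}(a)-f_{x,t}(a))^2}{\pi_{x,t}(a)}.\tag{5}$$

### A.1 Proof of Section 3

Here Assumption 2 holds, and $a'$ denotes the action other than $a$.

**Lemma 5.** *The log-odds $z_t$ of any cell of a partition-based expert satisfy $e^{|z_t|}\le Cs_t$. In particular, the expert gives probability at least $c/s_t$ to each action.*

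*Proof.* By (1), the log-odds of either action increase by at most $2h\theta_B\min(1,e^{-z_t})\le1$ in one trial. Since $e^u-1\le2u$ on $[0,1]$, the quantity $e^{z_t}$ increases by at most $4h\theta_B$. ∎

Define the disagreement between the learner and `OnePerItem`, and the cumulative lead of the learner, by
$$d_t=\sum_x\mu_x\big(1-\langle\pi_{x,t},f_{x,t}\rangle\big),\qquad D_t=h\sum_{u<t}d_u,\qquad G_t=h\sum_{u<t}\big(V(\pi_u)-V(f_u)\big).$$
Let $I_{x,t}(a)=h\mu_x\sum_{u<t}\pi_{x,u}(a)f_{x,u}(a')$, so that $D_t=\sum_{x,a}I_{x,t}(a)$.

By (1), the log-odds $z_{x,t}(a)=\log(f_{x,t}(a)/f_{x,t}(a'))$ decompose as $\bar z_{x,t}(a)+N_{x,t}(a)$, where
$$\bar z_{x,t}(a)=2\theta_x\big(r_x(a)I_{x,t}(a)-r_x(a')I_{x,t}(a')\big)\tag{6}$$
and $N_x(a)=-N_x(a')$ is a martingale with mean square step at most $Ch^2d_t$.

**Lemma 6.** *For every rule $\sigma$ such that $r_x(\sigma(x))>0$ for all $x$,*
$$G_t=\sum_x\gamma_x(\sigma(x))\,\bar z_{x,t}(\sigma(x))-\sum_x\frac{\Delta_x^2}{r_x(\sigma(x))}\,I_{x,t}(\sigma(x)').\tag{7}$$

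*Proof.* Fix $x$, put $a=\sigma(x)$ and drop the indices. Since $\pi(a)-f(a)=\pi(a)f(a')-\pi(a')f(a)$, item $x$ contributes $(r(a)-r(a'))(I(a)-I(a'))$ to $G_t$. By (3) and (6),
$$\gamma(a)\bar z(a)=(r(a)-r(a'))\Big(I(a)-\frac{r(a')}{r(a)}I(a')\Big).$$
The first expression minus the second equals $-\Delta^2I(a')/r(a)$. ∎

The identity holds pathwise, so $\sigma$ may be chosen after seeing the trajectory.

**Lemma 7.** *There are positive constants $c_0$ and $(c_x)$ such that*
$$D_t\le\sum_xc_x\bar z_{x,t}(\sigma^\star(x))-c_0G_t.\tag{8}$$
*Moreover, $\mathbb E[G_t]\ge-C$ for $t\le n$, $\ \mathbb E[D_n]\le C\log n$, and $\mathbb E[\max_{t\le n}N_{x,t}^2]\le Ch\log n$.*

*Proof.* For $a=\sigma^\star(x)$, (6) gives $I(a)\le I(a')+\bar z(a)/(2\theta_xr(a))$. Identity (7) with $\sigma=\sigma^\star$ gives
$$c\sum_xI_{x,t}(\sigma^\star(x)')\le\sum_x\gamma_x(\sigma^\star(x))\,\bar z_{x,t}(\sigma^\star(x))-G_t.$$
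As $\gamma_x(\sigma^\star(x))>0$, these two bounds prove (8).

The usual inequality for exponential weights (Bubeck and Cesa-Bianchi, 2012, Section 4.2) reads
$$\sum_{u<t}\Big(\sum_jq_u(j)\hat y_{j,u}-\hat y_{0,u}\Big)\le\frac{\log(1/w_0)}{h\theta}+\frac{h\theta}2\sum_{u<t}\sum_jq_u(j)\hat y_{j,u}^2.$$
Since $\mathbb E_u[\sum_jq_u(j)\hat y_{j,u}^2]\le2$, it yields $\mathbb E[G_t]\ge-\theta^{-1}\log(1/w_0)-\theta$.

Lemma 5 gives $\mathbb E[\bar z_{x,n}]=\mathbb E[z_{x,n}]\le C\log n$. Taking expectations in (8) therefore bounds $\mathbb E[D_n]$. Doob's inequality gives the last claim. ∎

Let $\sigma_t(x)$ be an action maximizing $f_{x,t}$, and let $Z_{x,t}=z_{x,t}(\sigma_t(x))\ge0$. The definition of $d_t$ gives
$$d_t\ge\tfrac12\mu_xe^{-Z_{x,t}},\qquad d_t\ge\tfrac12\sum_x\mu_x\pi_{x,t}(\sigma_t(x)').\tag{9}$$
Under Assumption 1, we may apply (7) with $\sigma=\sigma_t$. For any $L\ge\max_xZ_{x,t}$, this gives
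$$G_t\le L\,\Gamma(\sigma_t)+C\sum_x\big(L-Z_{x,t}+|N_{x,t}|\big).\tag{10}$$

*Proof of Theorem 1.* In the first case, $z_x(\sigma^\star(x))$ never decreases, so we may take $\sigma_t=\sigma^\star$. Then (9) gives $R_n\le2D_n/h$, and Lemma 7 concludes.

In the second case, take $L=\log(Cs_n)=\log(1/h)+O(1)$, as Lemma 5 allows. Let $\iota$ be uniform on $\{0,\dots,n-1\}$ and independent of the experiment. Lemma 7 gives $\mathbb E[d_\iota]\le Ch\log n$. By (9) and Jensen's inequality,
$$\mathbb E[Z_{x,\iota}]\ge-\log\mathbb E[e^{-Z_{x,\iota}}]\ge L-C\log\log n.$$
Taking expectations in (10) at time $\iota$, we obtain
$$-C\le L\,\mathbb E[\Gamma(\sigma_\iota)]+C\log\log n.$$
Finally, $|\Gamma(\pi_t)-\Gamma(\sigma_t)|\le Cd_t$ by (9), and $\mathbb E[\Gamma(\pi_\iota)]=\Gamma(\bar\pi_n)$ by linearity. The statement on categorization follows from (4). ∎

### A.2 Proof of Section 4.1

*Proof of Theorem 2.* Let $T\ge3$ be a large constant and $m=\lceil T/h\rceil$. The constants $c,C$ do not depend on $T$, while the $O(\cdot)$ and $o_P(1)$ terms may. Write $z_x=z_x(\sigma^\star(x))$ and $\phi_{x,t}=1-f_{x,t}(\sigma^\star(x))$.

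**Step 1: the lead is bounded below up to time $m$.** Stop the process if $w_t<w_0e^{-\theta T-2}$. Until then, Lemma 5 bounds $\pi_t\ge w_tf_t$ away from zero for $t<m$, so the $\hat y_{j,t}$ are bounded. Thus $\log w_t$ has steps $O(h)$ and drift $h\theta(V(f_t)-V(\pi_t))+O(h^2)$. By (M1),
$$\log w_t=\log w_0-\theta G_t+o_P(1).$$
Since $|G_t|\le T+h$, w.h.p. the process is not stopped by time $m$. As $w_t\le1$, w.h.p. $G_t\ge-C$ for all $t\le m$. Lemmas 5 and 7 then give $D_m\le C\log T$ w.h.p. The boundedness of the $\hat y_{j,t}$ also allows us to apply (M1) to each $\lambda_j$ on $[0,m]$.

**Step 2: the companions rarely carry weight.** We claim that there is $\kappa\in(0,1)$, independent of $T$, such that w.h.p.
$$1-w_t\le CT^{1-\kappa}d_t\qquad\text{for all }t<m.\tag{11}$$

Suppose that $\sigma_t\notin S$. Each $\sigma\in S$ differs from $\sigma_t$ on some item, so
$$\sum_x\mu_x\big(1-f_{x,t}(\sigma(x))\big)\ge\tfrac12\min_x\mu_x.$$
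By linearity, $d_t\ge c(1-w_t)$.

Suppose that $\sigma_t\in S$. Then $\Gamma(\sigma_t)\le-c$. Apply (10) with $L=\log(Cs_m)$, and use $G_t\ge-C$ and Lemma 7. For a suitable $\kappa$, some item must satisfy $L-Z_{x,t}\ge\kappa L-C$. By (9), $d_t\ge cT^{\kappa-1}$. This proves (11), and therefore
$$h\sum_{t<m}(1-w_t)\le CT^{1-\kappa}\log T.$$

**Step 3: `OnePerItem` becomes accurate.** The learner plays $\sigma^\star(x)$ with probability at least $w_t(1-\phi_{x,t})$. By (6), the drift of $z_x$ is at least
$$2h\theta_x\mu_x(1-\phi_{x,t})\big(\Delta_x\phi_{x,t}-(1-w_t)\big).\tag{12}$$
The function $\Phi(z)=z-e^{-z}$ satisfies $\Phi'(z_{x,t})=1/(1-\phi_{x,t})$. On $[0,m]$, the process $z_x$ is bounded and has steps $O(h)$. Taylor's formula and (M1) give
$$2\theta_x\mu_x\,h\sum_{t<m}\big(\Delta_x\phi_{x,t}-(1-w_t)\big)\le\Phi(z_{x,m})-\Phi(0)+o_P(1)\le C\log T+o_P(1).$$
With Step 2, w.h.p.
$$h\sum_{t<m}\sum_x\phi_{x,t}\le CT^{1-\kappa}\log T.\tag{13}$$

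**Step 4: this state persists.** Since $\Gamma(\sigma^\star)>0$, all rules in $S$ are suboptimal. Choose $\varepsilon\in(0,1/2)$ with $V\le V^\star-3\varepsilon$ on $S$.

Let $t_0$ be the first time in $[m/2,m]$ at which $z_x\ge\log(1/\varepsilon)+2$ for all $x$. For large $T$, it exists w.h.p., since otherwise the left side of (13) is at least $cT$. By (5), Step 1 and (13), w.h.p.
$$\lambda_{j,t_0}\le-3\varepsilon\theta ht_0+CT^{1-\kappa}\log T\le-2\varepsilon\theta ht_0\qquad(j\ge1).$$

Let $\tau$ be the first $t\ge t_0$ at which $z_{x,t}<\log(1/\varepsilon)$ for some $x$, or $\lambda_{j,t}>-\varepsilon\theta ht$ for some $j\ge1$, capped at $n$. For $t_0\le t<\tau$ and large $T$,
$$\phi_{x,t}\le\varepsilon,\qquad 1-w_t\le Je^{-\varepsilon\theta ht}\le\tfrac12.$$
Hence $\pi_{x,t}(a)\ge c/s_t$. By (5), each $\lambda_j$ with $j\ge1$ has drift at most $-2\varepsilon\theta h$ and mean square step $O(h^2s_t)$. By (M2),
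$$\lambda_{j,\tau}\le-2\varepsilon\theta h\tau+o_P(1)s_\tau.$$
By (12) and Lemma 7,
$$z_{x,\tau}\ge z_{x,t_0}+c\,h\sum_{t_0\le t<\tau}\phi_{x,t}-Ce^{-\varepsilon\theta T/2}-o_P(1).\tag{14}$$

Fix $T$ large enough. W.h.p. neither exit condition holds at $\tau$, so $\tau=n$ and $1-w_n\le Je^{-\varepsilon\theta\sqrt n}$. Lemma 5 and (14) give $h\sum_{t_0\le t<n}\phi_{x,t}\le C\log n$. Therefore, w.h.p.,
$$R_n\le m+\sum_{t_0\le t<n}\Big(1-w_t+\sum_x\phi_{x,t}\Big)\le C(T+\log n)\sqrt n.\qquad∎$$

*Proof of Theorem 3.* Let $0<\varepsilon\le\frac14\min_{x,a}r_x(a)$, to be chosen small, and let $w_0\le\varepsilon$. The constants below depend on neither $\varepsilon$ nor $w_0$.

For $b\ne\sigma(x)$, let $-Y_{x,b,t}$ be the sum of the drifts of $H_x(b)$ before time $t$. Let $\tau$ be the first time at which $w_t>\varepsilon$ or $|H_{x,t}(b)+Y_{x,b,t}|>1$ for some $(x,b)$, capped at $n$.

**Step 1: `OnePerItem` imitates $\sigma$.** Since $\pi_{x,t}(b)=w_tf_{x,t}(b)$, for $t<\tau$ we have
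$$Y_{x,b,t+1}-Y_{x,b,t}=h\theta_x\mu_xf_{x,t}(b)\big(\langle\pi_{x,t},r_x\rangle-w_tr_x(b)\big).\tag{15}$$
The last factor is within $2\varepsilon$ of $r_x(\sigma(x))$. Thus $Y_{x,b}$ is increasing, with steps $\asymp hf_{x,t}(b)$.

Fix $x$ and let $Q_t=\sum_ae^{H_{x,t}(a)}$. Then $f_{x,t}(b)\asymp e^{-Y_{x,b,t}}/Q_t$, so $e^{Y_{x,b}}$ has steps $\asymp h/Q_t$ for every $b\ne\sigma(x)$. These processes all start at $1$, so the $Y_{x,b,t}$ differ from each other by $O(1)$.

The coordinates of $H_{x,t}$ sum to zero, which gives $H_{x,t}(\sigma(x))=(K-1)Y_{x,b,t}+O(1)$. Hence $f_{x,t}(b)\asymp e^{-KY_{x,b,t}}$, and $e^{KY_{x,b}}$ has steps $\asymp h$. We conclude that
$$Y_{x,b,t}=\tfrac1K\log s_t+O(1)\quad(t\le\tau),\qquad f_{x,t}(b)\asymp1/s_t\quad(t<\tau).\tag{16}$$

Before $\tau$, the mean square step of $H_x(b)$ is at most $Ch^2f_{x,t}(b)\le Ch^2/s_t$. By (M1), w.h.p. the second exit condition does not hold at $\tau$.

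**Step 2: its weight stays small.** Let $\ell_t=\log(w_t/(1-w_t))$. By (5) and (15), its drift before $\tau$ equals
$$-\theta\sum_x\sum_{b\ne\sigma(x)}\frac1{\theta_x}\Big(1-\frac{r_x(b)}{r_x(\sigma(x))}+O(\varepsilon)\Big)\big(Y_{x,b,t+1}-Y_{x,b,t}\big).$$
The $Y_{x,b}$ are increasing. By (16), the sum of these drifts over any interval $[t_1,t_2)\subset[0,\tau)$ is at most
$$-\theta\big(\Gamma(\sigma)-C\varepsilon\big)\log(s_{t_2}/s_{t_1})+C_1,$$
for a constant $C_1$. Fix $\varepsilon$ so that $\Gamma(\sigma)-C\varepsilon\ge0$.

When $t<\tau$ and $w_t\ge w_0$, (5) and (16) bound the mean square step of $\ell$ by $Ch^2/(w_0s_t)$. So (M1) applies to the sum of the steps taken at these times. Moreover, every step before $\tau$ is at most $h\theta\hat y_{1,t}\le h\theta/(1-w_t)\le2h\theta$.

Summing the steps from the last time $t\le\tau$ at which $w_t\le w_0$, we obtain
$$\ell_\tau\le\ell_0+2h\theta+C_1+o_P(1).$$
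Choose $w^\star$ so that $w_0\le w^\star$ implies $\ell_0+C_1+1\le\log\varepsilon$. Then w.h.p. $w_\tau\le\varepsilon$, and so $\tau=n$. By (16), $1-\pi_{x,t}(\sigma(x))\le C/s_t$ for all $t<n$, which proves capture. ∎

### A.3 Proof of Section 4.2

*Proof of Theorem 4.* Put $\nu=\theta_0/M$, $\beta_0=\beta(1-2\delta)$ and $\alpha=\alpha(\sigma)$. Let $\rho_x=r_x(\sigma(x))$, which is $1-\delta$ on regular items and $\delta$ on exceptions.

Let $z_x$ and $y_B$ be the log-odds in favor of $\sigma$ of `OnePerItem` and of the companion. Let $\phi_x$ and $\psi_B$ be their probabilities of deviating from $\sigma$. On an item $x$ with cell $B(x)$, the learner deviates with probability $u_x=w\phi_x+(1-w)\psi_{B(x)}$. Let $\ell=\log(w/(1-w))$.

By (1) and (5), the drifts of $z_x$, $y_B$ and $\ell$ are $h$ times the following quantities:
$$F_x=2\nu\big[\rho_x(1-u_x)\phi_x-(1-\rho_x)u_x(1-\phi_x)\big],\tag{17}$$
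$$\begin{aligned}F_B&=\frac{2\theta_1}M\sum_{x\in B}\big[\rho_x(1-u_x)\psi_B-(1-\rho_x)u_x(1-\psi_B)\big]\\&\ge2\theta_1\Big[\beta_0\psi_B(1-\psi_B)-w\max_{x\in B}(\phi_x-\psi_B)_+\Big],\end{aligned}\tag{18}$$
$$F_\ell=-\frac\theta M\sum_x(2\rho_x-1)(\phi_x-\psi_{B(x)}).\tag{19}$$
The inequality in (18) uses $u_x=\psi_B+w(\phi_x-\psi_B)$ and $M^{-1}\sum_{x\in B}(2\rho_x-1)\ge\beta_0$.

**Step 1: the rule takes the lead.** Fix $T$ and let $m=\lceil T/h\rceil$. Lemma 5 applies to both experts, so $\pi_{x,t}(a)\ge c/s_t$ at all times. All steps before $m$ are therefore $O(h)$. The vector field $F$ is Lipschitz. By (M1) and Gronwall's lemma, $(z,y,\ell)_m$ converges in probability to the value at time $T$ of the solution of $(\dot z,\dot y,\dot\ell)=F$ started at $0$.

We study this solution on $[0,T]$, assuming $\nu T\le\beta_0^2/40$. By (17), $|z_x|\le2\nu T$, so $|\phi_x-\frac12|\le\beta_0^2/40$.

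If $|y_B|\le\beta_0/4$, then $\psi_B(1-\psi_B)\ge\frac15$ and $|\psi_B-\frac12|\le\beta_0/16$. In that case, (18) gives $\dot y_B\ge2\theta_1\beta_0(\frac15-\frac18)$. From time $2/\theta_1$ on, we therefore have $y_B\ge\beta_0/4$ and $\frac12-\psi_B\ge\beta_0/20$.

By (19), $\dot\ell\le-\theta\beta_0^2/40$ from then on, while $\dot\ell\le\theta$ at all times. So $w$ decays exponentially, with constants depending only on $\beta_0,\theta,\theta_1$.

Now let $\Lambda>0$. While $0\le y_B\le\Lambda+1$, (18) gives $\dot y_B\ge2\theta_1(\beta_0e^{-\Lambda-1}/4-w)$, which is eventually bounded below by a positive constant. Hence there is $T=T(\Lambda,\beta_0,\theta,\theta_1)$ such that, whenever $\nu T\le\beta_0^2/40$, w.h.p.
$$y_{B,m}\ge\Lambda,\qquad \ell_m\le-\Lambda,\qquad |z_{x,m}|\le3\nu T\qquad\text{for all }B\text{ and }x.\tag{20}$$

**Choice of constants.** We take $\varepsilon$ small in terms of $\delta$ and $\alpha_0$, and then $\varepsilon'\le\varepsilon$ small in terms of $\varepsilon$, $\delta$ and $\beta_0$. Set $\Lambda=\log(1/\varepsilon')+2$, take $T$ from Step 1, and let
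$$\nu^\star=\min\Big\{\frac{\beta_0^2}{40T},\ \frac\varepsilon{6T},\ \frac{\theta_1\beta_0\varepsilon}{12}\Big\}.$$

For $t\ge m$, let $v_t=1+\nu h(t-m)$ and $U_{B,t}=\log v_t-y_{B,t}$. Let $Y_{x,t}$ be the sum of the drifts of $z_x$ over $[m,t)$. Let $\tau$ be the first $t\ge m$, capped at $n$, at which one of the following fails:
$$|z_{x,t}-Y_{x,t}|\le\varepsilon\ \text{ for all }x,\qquad w_t\le\varepsilon',\qquad U_{B,t}\le\log\varepsilon\ \text{ for all }B.\tag{21}$$

**Step 2: `OnePerItem` imitates the rule.** In the terms $O(\varepsilon)$ and $\asymp$ below, the constants depend only on $\delta$. We show by induction that for $m\le t\le\tau$,
$$\rho_x(v_t-1)\le Y_{x,t}+e^{Y_{x,t}}-1\le3\rho_x(v_t-1).$$
This holds at $t=m$. If it holds at some $t<\tau$, then $Y_{x,t}\ge0$, and (21) gives
$$\phi_{x,t}=\frac{1+O(\varepsilon)}{1+e^{Y_{x,t}}}\asymp\frac1{v_t},\qquad \psi_{B,t}\le\frac\varepsilon{v_t}.$$
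So $\psi_{B(x),t}$ and $u_{x,t}$ are both $O(\varepsilon)\phi_{x,t}$. By (17),
$$Y_{x,t+1}-Y_{x,t}=2h\nu\rho_x\phi_{x,t}\,(1+O(\varepsilon)).\tag{22}$$
For large $n$, the step of $Y_x+e^{Y_x}$ is thus $2h\nu\rho_x(1+O(\varepsilon))$. For small $\varepsilon$, this closes the induction. Since $\delta<1-\delta$, it also shows that $Y_{x,t}\le\underline Y_t$ for every exception $x$, where $\underline Y_t\ge0$ is the minimum of $Y_{\cdot,t}$ over the regular items.

Before $\tau$, the mean square steps of $z_x$ and $y_B$ are $O(h^2/v_t)$. By (5) and Lemma 5, that of $\ell$ is $O(h^2s_t/v_t^2)$. All three are $O(h^2/s_t)$, with constants that may now depend on every parameter except $n$. So (M1) applies to them on $[m,\tau]$. In particular, (20) gives
$$|z_{x,\tau}-Y_{x,\tau}|\le\varepsilon/2+o_P(1).$$

**Step 3: the weight of `OnePerItem` stays small.** By (22),
$$h\sum_{m\le t<\tau}(\phi_{x,t}-\psi_{B(x),t})=\frac{Y_{x,\tau}}{2\nu\rho_x}\,(1+O(\varepsilon)).$$
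By (19), the sum of the drifts of $\ell$ over $[m,\tau)$ is therefore at most
$$-\frac{\theta(1-2\delta)}{2\nu}\,\underline Y_\tau\Big(\frac{1-\alpha}{1-\delta}-\frac\alpha\delta-O(\varepsilon)\Big).$$
Since $\alpha\le\alpha_0<\delta$, this is nonpositive for small $\varepsilon$. Hence $\ell_\tau\le-\Lambda+o_P(1)$, and w.h.p. $w_\tau\le\varepsilon'$.

**Step 4: the companion stays ahead.** Suppose that $t<\tau$ and $U_{B,t}\ge\log\varepsilon-1$. Then $\varepsilon/(ev_t)\le e^{-y_{B,t}}\le1$, so $\psi_B(1-\psi_B)\ge\varepsilon/(12v_t)$. By Step 2 and the choice of $\varepsilon'$, we also have $w_t\max_x\phi_{x,t}\le\beta_0\varepsilon/(24v_t)$. By (18), the drift of $y_B$ is at least
$$\frac{h\theta_1\beta_0\varepsilon}{12v_t}\ge\frac{h\nu}{v_t}\ge\log v_{t+1}-\log v_t.$$
So $U_B$ has nonpositive drift at such times. Its steps are $O(h)$, and $U_{B,m}\le\log\varepsilon-2$ by (20). Summing from the last time $t\le\tau$ at which $U_{B,t}<\log\varepsilon-1$ gives
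$$U_{B,\tau}\le\log\varepsilon-1+o_P(1).$$

By Steps 2 to 4, w.h.p. all conditions in (21) still hold at $\tau$, so $\tau=n$. Then $u_{x,t}=O(1/s_t)$ for $m\le t<n$. Since $m=O(\sqrt n)$, the metalearner is captured by $\sigma$. ∎
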